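# Online End-to-end SLA Decomposition with Finitely Many Violations: Regret versus the Dimension of the Exceptional Targets

Claude

*Autonomous unpublished manuscript*

***Abstract*—An orchestrator that divides an end-to-end latency target among network domains must learn their latency and cost curves from noisy samples. The existing guarantee for this kernelized problem lets the hard SLA violation grow polynomially with the number $N$ of decisions. We give an algorithm that, with high probability, violates the SLA only finitely many times at every *split* target outside a small exceptional set. A feasible target is split unless some optimum exhausts the budget with all but at most one domain at their lowest latency. The result holds for bounded request ranges and every Hölder kernel with information gain $O(N^\alpha)$, $\alpha<1$. It needs neither convexity nor a known safe decision. For the Matérn-$\nu$ kernel and any $a\in(0,1]$, the regret is $\tilde O(N^{1-a\nu/(2\nu+1)})$ at every feasible target, and the exceptional set has zero $a$-dimensional Hausdorff measure. Taking $a=1$ gives minimax regret up to logarithms. With Gaussian noise and at least $2\lceil\nu+1/2\rceil+2$ domains, no algorithm with this regret can guarantee a dimension below $a$.**

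***Index Terms*—Network slicing; service level agreement; Bayesian Optimization; hard constraints; Hausdorff dimension**

## I. Introduction

A network slice crosses several domains, and the latency allowed by its Service Level Agreement (SLA) has to be shared among them. The work [1] models this task as constrained Bayesian Optimization (BO) with domain-level feedback. Its main theorem bounds both regret and hard violation by $\tilde O(\gamma_N\sqrt N)$, where $\gamma_N$ is the maximum information gain.

Such a bound allows the SLA to be missed in every round. This paper studies when the violations can stop altogether, and how much regret that requires.

### A. Challenges

*1) Learning at the boundary:* Cheap decompositions tend to use the whole budget, so testing them directly risks a violation.

*2) No convexity:* The feasible set may be disconnected, and a small gain in latency may be very expensive. Backing off by a confidence width can therefore cause linear regret.

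### B. Contributions

All statements below are under Assumptions 1–3 of Section III.

*1) Finitely many violations (Theorem 1):* With high probability, violations stop at every split target outside a set of zero $a$-dimensional measure. That set is empty when latency slopes are bounded below by a positive constant and costs are $a$-Hölder. For $a=1$ the comparison is as follows, up to logarithms.

| Kernel | Regret and violation in [1] | Our regret and violation, every feasible target | Violations stop at |
|---|---|---|---|
| Matérn, $\nu\le1$ | $N^{\frac12+\frac1{2\nu+1}}$ | $N^{\frac{\nu+1}{2\nu+1}}$ | almost every split target |
| Matérn, $\nu>1$ | $N^{\frac12+\frac1{2\nu+1}}$ | $N^{\frac{\nu+1}{2\nu+1}}$ | almost every feasible target |
| Squared exponential | $\sqrt N$ | $\sqrt N$ | almost every feasible target |
| $\gamma_N=\tilde O(N^\alpha)$, $\alpha<1$ | $N^{\frac12+\alpha}$ | $N^{\frac12+\frac\alpha{1+\alpha}}$ | almost every split target |

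*2) Lower bounds (Theorem 2):* For Matérn kernels with Gaussian noise and enough domains, our trade-off between the regret exponent and the dimension is exact. For $\nu\le1$, the split condition cannot be dropped.

## II. Background and Motivation

Domain-level feedback lets the orchestrator test a request in one domain while the other domains run faster and absorb the risk. The difficulty is the price of this protection. If each test costs a constant amount of regret, the optimal rate is lost.

Now consider sweeping the target upward. A request that is near-optimal for the present target was often near-optimal for a slightly tighter one. The decomposition for that tighter target then gives a safe and cheap way to test it. Requests with no such predecessor are expensive, but each can appear for the first time only once in the sweep. Hence few targets need many expensive tests. Lemmas 3 and 7 make this precise.

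## III. Design

### A. System Model and Offline Problem

There are $D$ domains. Requests lie in bounded intervals, rescaled so that $x\in[0,1]^D$. Latency and cost are
$$F(x)=\sum_i f^i(x^i),\qquad G(x)=\sum_i g^i(x^i).$$
The optimal cost at target $L$ is $v(L)=\min\{G(x):F(x)\le L\}$.

**Assumption 1.** *The target is feasible: $L\ge\min F$.*

Let $x^{[i]}$ keep the request $x^i$ and move every other domain to a minimizer of its latency.

**Definition 1.** *A feasible target $L$ is* split *if $F(x^{[i]})<L$ for every optimal $x$ and every $i$. It is $\xi$-split if*
$$F(x)\le L+\xi,\quad G(x)\le v(L)+\xi\quad\Longrightarrow\quad F(x^{[i]})\le L-\xi\ \text{ for all }i.$$

For example, $L$ is split if every optimum leaves at least two domains above their lowest latency. Our functions are continuous, so by compactness every split target is $\xi$-split for some $\xi>0$.

### B. Online Problem

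As in [1], a decision $x_t$ lasts $\tau^{\rm DM}$ time units, during which domain $i$ returns $\tau^{\rm DM}/\tau^i\in\mathbb N$ samples of its latency and cost. The sample noises are conditionally $R^{i,f}$- and $R^{i,g}$-sub-Gaussian. The averaged latency noise is therefore conditionally sub-Gaussian with parameter $\varsigma^{i,f}=R^{i,f}\sqrt{\tau^i/\tau^{\rm DM}}$, and likewise for cost. The metrics are
$$R_N=\sum_{t\le N}\big(G(x_t)-v(L)\big),\qquad V_N=\sum_{t\le N}\big(F(x_t)-L\big)^+.$$
Their versions in time are $R(T)=\tau^{\rm DM}R_{T/\tau^{\rm DM}}$ and $V(T)=\tau^{\rm DM}V_{T/\tau^{\rm DM}}$.

**Assumption 2.** *The functions lie in the reproducing kernel Hilbert space of a known kernel $k$, with known bounds $\|f^i\|\le B^{i,f}$ and $\|g^i\|\le B^{i,g}$.*

**Assumption 3.** *The map $u\mapsto k_u:=k(u,\cdot)$ is Hölder continuous, and $\|k_u\|\le1$. For each integer $n\geq 1$, $[0,1]$ has a partition into $K(n)=\tilde O(n^\kappa)$ intervals, called cells. On each cell, all $k_u$ lie within $n^{-1/2}$ of one subspace of dimension at most $d(n)=\tilde O(n^\rho)$, where $d(n)\geq1$.*

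Lemma 1 verifies this assumption for the kernels in the table. Put
$$\zeta=\frac1{2(1+\kappa+2\rho)}.$$

Let $b^{i,f}=B^{i,f}+\varsigma^{i,f}$, and define $b^{i,g}$ likewise. We choose units with $\sum_ib^{i,f}=\sum_ib^{i,g}=1$. In general units, latencies and violations are multiplied by the first sum, and regrets by the second.

In our units $|F|,|G|\le1$, and the weights $p_i=\max(b^{i,f},b^{i,g})$ sum to at most 2. We set $v(L)=2$ for infeasible $L$, so that $v:\mathbb R\to[-1,2]$ is nonincreasing.

A set is *$a$-null* if it can be covered by intervals $I$ with $\sum|I|^a$ arbitrarily small. This is equivalent to having zero $a$-dimensional Hausdorff measure.

## IV. Gaussian Process

Let $W=(u_1,\dots,u_s)$ be a list with Gram matrix $\mathbf K$ and observations $y$, and let $\lambda\ge1$. Put $\Sigma=\sum_tk_{u_t}\otimes k_{u_t}$ and $c=(\mathbf K+\lambda I)^{-1}(k(u_t,u))_t$. The posterior mean is $\mu_{W,\lambda}(u)=c^\top y$, and the posterior variance is
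$$\sigma^2_{W,\lambda}(u)=\lambda\langle k_u,(\Sigma+\lambda)^{-1}k_u\rangle=\Big\|k_u-\sum_tc_tk_{u_t}\Big\|^2+\lambda\|c\|^2.\tag{1}$$
In particular, $\sigma\le1$, and $\sigma$ is 1-Lipschitz in $k_u$.

Write $I_\lambda(W)=\log\det(I+\mathbf K/\lambda)$ and $\gamma_N=\frac12\max_{|W|=N}I_1(W)$. Appending $r$ copies of $u$ increases $I_\lambda$ by $\log(1+r\sigma^2_{W,\lambda}(u)/\lambda)$.

**Lemma 1.** *Assumption 3 holds:*

*(i) with $(\kappa,\rho)=(0,\frac\alpha{1-\alpha})$ for every normalized Hölder kernel with $\gamma_N=\tilde O(N^\alpha)$, $\alpha<1$;*

*(ii) with $(\kappa,\rho)=(\frac1{2\nu},0)$, and hence $\zeta=\frac\nu{2\nu+1}$, for the Matérn-$\nu$ kernel.*

The squared exponential kernel has $\alpha=0$ [7].

*Proof.* (i) Select points greedily, each with feature farther than $n^{-1/2}$ from the span of the earlier ones. After $d$ selections, repeat each point $n$ times. By (1), $d\log2\le2\gamma_{nd}$. The selection therefore stops at $d=\tilde O(n^{\alpha/(1-\alpha)})$.

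(ii) The spectral density is integrable and $O(|z|^{-2\nu-1})$, which gives Hölder continuity. On a cell of length $r$, interpolate $u\mapsto e^{\mathrm izu}$ by a polynomial at $p>\nu$ equally spaced nodes. The error is $O(\min\{1,|zr|^p\})$. Integrating its square against the spectral density shows that $k_u$ lies within $O(r^\nu)$ of the span of the node features. Take $r$ to be a small multiple of $n^{-1/(2\nu)}$. □

Fix $n$ and a cell $C$, and put $q=d\log(end)$ with $d=d(n)$.

**Lemma 2.** *Every list $W$ in $C$ satisfies $I_\lambda(W)\le q+2|W|/(n\lambda)$.*

*Proof.* Let $z=|W|/(n\lambda)$. The Gram matrix is a sum of two positive semidefinite matrices. One has rank at most $d$ and norm at most $|W|$. The other has trace at most $|W|/n$. Concavity of $\log\det$ gives $I_\lambda(W)\le d\log(1+nz)+z$. Now use $1+nz\le nd(1+z/d)$. □

For $S,S'\subset C$, say that $S$ *covers* $S'$ if some list $W$ of at most $nq$ points of $S$ has $\sigma_{W,1}\le8n^{-1/2}$ on $S'$. This property is preserved when $S$ grows or $S'$ shrinks.

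**Lemma 3 (Covering).** *Every subset of $C$ covers itself. Moreover, let $U_1\subset U_2\subset\dots\subset C$, let $U_j=\emptyset$ for $j\le0$, and let $h\ge1$ be an integer. Then $U_{j-h}$ fails to cover $U_j$ for at most $2hq$ indices $j$.*

*Proof.* Give a list the score $I_1(W)-3|W|/n$, and let $\Phi(S)$ be the supremum of the scores of lists in $S$. By Lemma 2, $0\le\Phi\le q$, and a list with nonnegative score has length at most $nq$.

Suppose $S\subset S'$ and $\Phi(S')-\Phi(S)\le\frac12$. Choose $W$ in $S$ with score at least $\max\{0,\Phi(S)-\frac12\}$. Appending $n$ copies of $u\in S'$ raises the score by at most 1. Thus $\log(1+n\sigma^2_{W,1}(u))\le4$, and $S$ covers $S'$.

Taking $S=S'$ proves the first claim. The second follows because the nonnegative increments $\Phi(U_j)-\Phi(U_{j-h})$ sum to at most $hq$. □

## V. Algorithm Design and Theoretical Analysis

### A. Algorithm Overview

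The algorithm has parameters $a\in(0,1]$, $\Lambda\ge1$ and $\delta\in(0,1)$. It does not need the horizon, and $\Lambda=1$ is allowed. Define the tolerances
$$\epsilon_m=2^{1-m},\qquad\omega_m=\Lambda(m+3/a)\,\epsilon_m^a.$$
They satisfy
$$\omega_m\ge\epsilon_m,\qquad2^{-a}\omega_m\le\omega_{m+1}\le2^{-a/2}\omega_m,\qquad\omega_m-\omega_{m+1}\ge a\omega_m/4.\tag{2}$$

By Hölder continuity, rounding $u$ to the nearest point $[u]$ of a grid of polynomial size $M(n)$ gives $\|k_u-k_{[u]}\|\le n^{-1/2}$. In phase $\ell$, let $n$ be the least integer such that
$$160\beta n^{-1/2}\le\epsilon_\ell,\qquad\text{where }\ \beta^2=2+2\log\frac{8DK(n)M(n)(\ell+1)^2}\delta.$$
The quantities $K,q,\beta$ and the cells refer to this $n$. None of them depends on $L$. With $T_\ell=\lceil2^{\ell/\zeta}\rceil$, we have $n=\tilde O(4^\ell)$ and $nKq^2=\tilde O(T_\ell)$.

Each domain has its own copy of the cells. For a cell $C$ of domain $i$ and a set $X$ of decisions, write $X|_C=\{x^i:x\in X\}\cap C$.

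The algorithm stores an interval for each value $f^i(u)$, initially $[-B^{i,f},B^{i,f}]$. *Updating $C$ with $(W,\lambda)$* means intersecting the interval at each $u\in C$ with
$$\mu_{W,\lambda}([u])\pm b^{i,f}\beta\big(\sigma_{W,\lambda}([u])+n^{-1/2}\big).$$
Costs are treated in the same way. After an update, both intervals at $u$ have length at most
$$2p_i\beta\big(\sigma_{W,\lambda}(u)+2n^{-1/2}\big).\tag{3}$$

Let $\underline F,\overline F,\underline G,\overline G$ be the sums of the current endpoints, and define
$$w=\max\{\overline F-\underline F,\ \overline G-\underline G\},\qquad\underline v=\min\{\underline G(x):\underline F(x)\le L\},$$
$$A_{m,\ell}=\{x:\underline F(x)\le L,\ \ \underline G(x)\le\underline v+\omega_m+\omega_\ell\}.$$
Phase $\ell$ begins with the following invariant, which is trivial for $\ell=0$:
$$w\le\epsilon_m\ \text{ on }A_{m,\ell}\quad\text{for }0\le m\le\ell.\tag{4}$$

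---

**Algorithm 1: SLA Decomposition with Protected Tests**

For $\ell=0,1,\dots$, freeze $A=A_{\ell,\ell}$ and the certified sets $S_m=\{x\in A_{m,\ell}:\overline F(x)\le L\}$, $0\le m\le\ell$. Then perform three steps.

1. **Exploit.** For $T_\ell$ rounds, play a point of $S_\ell$, or a point of $A$ if $S_\ell$ is empty.

2. **Test safely.** Call a cell $C$ *served* if some $S_m|_C$ covers $A|_C$, and let $m(C)$ be the largest such $m$. Check whether
$$\sum_{C\text{ served}}2^{a(\ell-m(C))}\le\Lambda(\ell+1)^3Kq.\tag{5}$$
If so, fix a covering list $W$ for each served cell. Play decisions of $S_{m(C)}$ that realize $W$, and update $C$ with $(W,1)$.

3. **Repair.** Give each cell a new empty list $W$ and update it with $(W,q)$. Then, as long as possible, play a point $x$ of either of these types:
   - $x\in A_{m,\ell+1}$ and $w(x)>\epsilon_m$, for some $m\le\ell+1$;
   - $\underline F(x)\le L$ and $w(x)^2>\epsilon_{\ell+1}$, allowed only if some cell was unserved in Step 2.

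   After each round, append $x^i$ and its observations to the list $W$ of its cell if $\sigma_{W,q}(x^i)>8n^{-1/2}$. Update that cell with $(W,q)$.

---

The exit condition of Step 3 gives (4) for the next phase. All endpoints are step functions on deterministic finite partitions, so the minima exist and fixed tie-breaking rules can be used. If an interval or the set $\{\underline F\le L\}$ becomes empty, the algorithm plays arbitrarily from then on.

### B. Theoretical Analysis

We first establish concentration and the cost of a phase. We then identify the phases with no violation and count the targets at which they fail to occur.

**Lemma 4 (Concentration).** *Every list of Step 3 has $I_q(W)\le2q$, and the variances of its points at the times they are appended sum to at most $4q^2$. With probability at least $1-\delta$, all intervals always contain the true values.*

*Proof.* The rule for appending gives
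$$I_q(W)\ge\frac1{2q}\sum\sigma^2\ge\frac{32|W|}{nq}.$$
Lemma 2 then gives $I_q\le q+I_q/16$, and both deterministic claims follow.

Condition on the start of a phase. Fix a cell and a function $\phi$ with norm bound $B$ and $\varsigma$-sub-Gaussian noises $e_t$. Let $\delta'=e^{1-\beta^2/2}$.

In Step 2, the list is fixed before its observations are drawn. By (1), the bias at a grid point is at most $B\sigma$, and the noise term is $\varsigma\sigma$-sub-Gaussian. The error thus exceeds $(B+\varsigma\beta)\sigma$ with probability at most $2e^{-\beta^2/2}\le\delta'$.

For Step 3 we use the self-normalized inequality of [9], in the form of [8, Theorem 1]. For predictable features, with probability at least $1-\delta'$ and at all times,
$$\Big\|(\Sigma+q)^{-1/2}\sum_te_tk_{u_t}\Big\|^2\le\varsigma^2\big(I_q(W)+2\log(1/\delta')\big).$$
Our rule for appending is predictable, and the right side is at most $\varsigma^2q\beta^2$. The error at $u$ equals $\langle k_u,(\Sigma+q)^{-1}(\sum_te_tk_{u_t}-q\phi)\rangle$. By Cauchy–Schwarz, it is again at most $(B+\varsigma\beta)\sigma$ in absolute value.

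Rounding adds at most $Bn^{-1/2}$. The total failure probability is at most $\sum_\ell2DK(M+1)\delta'\le\sum_\ell\delta/(2(\ell+1)^2)<\delta$. □

We work on this event for the rest of the section. Then $\underline v\le v(L)$, and at the start of phase $\ell$,
$$F(x)\le L+\epsilon_m,\qquad G(x)\le v(L)+3\omega_m\qquad\text{for }x\in A_{m,\ell}.\tag{6}$$

**Lemma 5 (Cost of a phase).** *Phase $\ell$ is finite. Its regret is $\tilde O(\Lambda T_\ell\omega_\ell)$, and its violation is $\tilde O(T_\ell\epsilon_\ell)$.*

*Proof.* Step 1 is bounded by (6). Step 2 has no violation. Since $\omega_m\le2^{a(\ell-m)}\omega_\ell$, (5) and (6) bound its regret by $3\Lambda(\ell+1)^3nKq^2\omega_\ell$.

Every round of Step 3 has $w>\epsilon_{\ell+1}$. By (3), the coordinates that are not appended contribute at most $40\beta n^{-1/2}\le\epsilon_{\ell+1}/2$ to $w$. Summing over the appended coordinates only, we obtain
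$$w\le5\beta\sum_ip_i\sigma_i,\qquad w^2\le50\beta^2\sum_ip_i\sigma_i^2.$$
By Lemma 4, $\sum_tw(x_t)^2\le400\beta^2Kq^2$, where each width is taken just before its round. In particular, the step ends.

The violation of such a round is at most $w\le w^2/\epsilon_{\ell+1}$. Its regret is at most $2\omega_m+w$ for the first type of point and at most 2 for the second. Since $\omega_m/\epsilon_m\ge1$ is nondecreasing in $m$, both bounds are at most $3w^2\omega_{\ell+1}/\epsilon_{\ell+1}^2$. Summing proves the lemma. □

Define the sensitivity of a target by
$$H=H(L)=1+\sup_{L'\ne L}\frac{|v(L')-v(L)|}{|L'-L|^a}.$$
Call an integer $m_0\ge1$ *admissible* if $8H\le\Lambda(am_0+3)$. In that case,
$$H\epsilon_m^a\le a\omega_m/8\qquad\text{for all }m\ge m_0.\tag{7}$$

**Lemma 6 (Phases without violation).** *Let $m_0$ be admissible and $\ell\ge m_0$.*

*(i) If $0\le m\le\ell$, $F(x)\le L-\epsilon_m$ and $G(x)\le v(L)+\omega_m$, then $x\in S_m$.*

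*(ii) If $H\epsilon_\ell^a<1$, every cell is served, and (5) holds, then phase $\ell$ has no violation.*

*Proof.* At the start of the phase, a point attaining $\underline v$ lies in $A$. By (4), $v(L+\epsilon_\ell)\le\underline v+\epsilon_\ell$. Together with (2) and (7), this gives
$$v(L)-\underline v\le H\epsilon_\ell^a\le\omega_\ell-\omega_{\ell+1}.\tag{8}$$

(i) By (8), $x\in A_{m,\ell}$. By (4), $\overline F(x)\le F(x)+\epsilon_m\le L$.

(ii) We have $v(L-\epsilon_\ell)\le v(L)+H\epsilon_\ell^a<2$. The target $L-\epsilon_\ell$ is therefore feasible, and its optimizer lies in $S_\ell$ by (i). So Steps 1 and 2 play only certified points.

After Step 2, (3) gives $w\le40\beta n^{-1/2}\le\epsilon_{\ell+1}$ on $A$. By (8), $\underline v$ can rise by at most $\omega_\ell-\omega_{\ell+1}$ during the phase. Each current set $A_{m,\ell+1}$ is thus contained in the set $A_{\min(m,\ell),\ell}$ from the start of the phase. Hence no point of the first type exists. The second type is disabled, so Step 3 plays nothing. □

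Put $c_a=\lceil6/a\rceil$ and $h=2^{c_a+1}$. By (2), $3\omega_\ell\le\omega_m/2$ whenever $m\le\ell-c_a$. An *$\ell$-interval* is an interval $[j\epsilon_\ell,(j+1)\epsilon_\ell)\subset[-1,1)$ with $j\in\mathbb Z$.

**Lemma 7 (Counting difficult targets).** *Let $m_0\ge1$, $\ell\ge m_0+c_a$ and $\Lambda(\ell+1)^3\ge2hD$. There are deterministic families $\mathcal B_{\ell,m_0}$ and $\mathcal U_{\ell,m_0}$ of $\ell$-intervals with*
$$|\mathcal B_{\ell,m_0}|\le\frac{2^{m_0+4}hD}{\Lambda(\ell+1)^2}\,\epsilon_\ell^{-a},\qquad|\mathcal U_{\ell,m_0}|\le2^{m_0+3}hDKq,$$
*such that the following holds for every feasible $L<1$ for which $m_0$ is admissible. If $L$ avoids $\mathcal B_{\ell,m_0}$, then (5) holds. If $L$ avoids $\mathcal U_{\ell,m_0}$, then every cell is served.*

*Proof.* *The sweep.* For each index $j$ of an $\ell$-interval, let $v_j=v(j\epsilon_\ell)$ and
$$Q_j=\{x:F(x)\le(j+2)\epsilon_\ell,\ \ G(x)\le v_j+3\omega_\ell\}.$$
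For $1\le m\le\ell-c_a$, group the indices into *$m$-blocks* according to the value of $\lfloor(v_j+1)/\epsilon_m^a\rfloor$. Since $v$ is monotone, each block consists of consecutive indices. There are at most $4\epsilon_m^{-a}$ blocks.

Call $j$ *$(C,m)$-new* if $Q_j|_C$ is not covered by the union of the sets $Q_{j'}|_C$ over $j'\le j-h$ in the same $m$-block. Apply Lemma 3 to the cumulative unions within each block. It shows that at most $8hq\epsilon_m^{-a}$ indices are $(C,m)$-new. Consequently,
$$Y(j):=\sum_C\sum_{m=1}^{\ell-c_a}2^{a(\ell-m)}\mathbf 1\{j\text{ is }(C,m)\text{-new}\}$$
satisfies $\sum_jY(j)\le8hDKq\ell\,\epsilon_\ell^{-a}$.

Let $\mathcal B_{\ell,m_0}$ consist of the intervals with $Y(j)>2^{-m_0-1}\Lambda(\ell+1)^3Kq$. Let $\mathcal U_{\ell,m_0}$ consist of those whose index is $(C,m_0)$-new for some $C$. Both size bounds follow.

*Tighter targets give certified tests.* Let $j=\lfloor L/\epsilon_\ell\rfloor$. By (6), $A\subset Q_j$. Fix $m\in[m_0,\ell-c_a]$. Take $x\in Q_{j-s}$, where $s\ge h$ and $j-s$ is in the $m$-block of $j$. We claim that $x\in S_m$.

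Choose $t$ with $2^{t+1}\le s<2^{t+2}$, and let $m'=\max\{m,\ell-t\}$. Then $m'\le\ell-c_a$, and
$$F(x)\le L-(s-2)\epsilon_\ell\le L-\epsilon_{m'}.$$
The common block and the definition of $H$ give the two bounds
$$v_{j-s}\le v_j+\epsilon_m^a\le v(L)+H\epsilon_m^a,\qquad v_{j-s}\le v(L)+H(2^{t+2}\epsilon_\ell)^a.$$
Use the first if $m'=m$ and the second otherwise. With (7),
$$G(x)\le v(L)+4H\epsilon_{m'}^a+3\omega_\ell\le v(L)+\omega_{m'}.$$
Lemma 6(i) gives $x\in S_{m'}\subset S_m$, as claimed.

Therefore, if $j$ is not $(C,m)$-new, then $C$ is served and $m(C)\ge m$. Taking $m=m_0$ proves the statement about $\mathcal U_{\ell,m_0}$.

*The budget.* A served cell with $m(C)\ge\ell-c_a$ contributes at most $h$ to (5). For any other served cell, $j$ must be $(C,m)$-new at $m=\max\{m_0,m(C)+1\}$. That cell contributes at most $2^{m_0}2^{a(\ell-m)}$. The left side of (5) is thus at most $hDK+2^{m_0}Y(j)$. Outside $\mathcal B_{\ell,m_0}$, each of these two terms is at most half of the right side. □

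**Lemma 8.** *For $z>0$, the set $\{H>1+z\}$ has a cover by intervals with $\sum|I|^a\le30/z$.*

*Proof.* The Stieltjes measure of $-v$ has mass at most 3. Each point of the set is the center of an open interval of some radius $r$ whose mass exceeds $zr^a$. These radii are bounded. By the Vitali covering lemma, the fivefold enlargements of a disjoint subfamily cover the set. For that subfamily, $\sum(10r)^a\le30/z$. □

**Theorem 1 (Theoretical Guarantee).** *Let Assumptions 2 and 3 hold. There is an $a$-null set $\mathcal E$, determined by the network and the algorithm's parameters, such that for each feasible target $L$ the following hold with probability at least $1-\delta$.*

*(a) For all $N$,*
$$R_N\le\tilde O(\Lambda^2N^{1-a\zeta}),\qquad V_N\le\tilde O(N^{1-\zeta}).$$

*(b) If $L$ is split and $L\notin\mathcal E$, the SLA is violated in only finitely many rounds. In particular, $\sup_TV(T)<\infty$.*

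*(c) If $2(\kappa+\rho)<a$, then (b) holds without the split condition.*

*(d) Suppose each $g^i$ is $a$-Hölder, and for some $c>0$ we have $f^i(u')-f^i(u)\ge c(u'-u)$ for all $i$ and $u\le u'$. Then the conclusion of (b) holds at every split target.*

*(e) Let $a=1$, $\eta\in(0,1)$ and $\Lambda=1000D/\eta$. If $L$ is $\eta$-split and lies outside a deterministic set of Lebesgue measure at most $\eta$, then*
$$\sup_NV_N\le\tilde O\big((D/\eta^2)^{1/\zeta-1}\big).$$

*The hidden factors depend only on the kernel, on $a$, and polynomially on $\log(ND/\delta)$ in (a) or $\log(D/(\eta\delta))$ in (e).*

*Proof.* (a) If round $N$ lies in phase $\ell\ge1$, then $N\ge T_{\ell-1}$, so $2^\ell\le2N^\zeta$. Sum Lemma 5 over the phases up to $\ell$.

Targets $L\ge1$ are never violated, so assume $L<1$ from now on.

(b) Let $\mathcal E$ contain $\{H=\infty\}$ and, for each $m_0$, the targets covered by $\mathcal B_{\ell,m_0}$ for infinitely many $\ell$. The first set is $a$-null by Lemma 8. The others are $a$-null because $\sum_\ell|\mathcal B_{\ell,m_0}|\epsilon_\ell^a<\infty$.

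Let $L\notin\mathcal E$ be $\xi$-split, and fix an admissible $m_0$. For all large $\ell$, Lemma 7 gives (5), and also
$$H\epsilon_\ell^a<1,\qquad3\omega_\ell\le\xi,\qquad\epsilon_{\ell+1}\le\xi^2.$$
Suppose one of these phases has an unserved cell. Its Step 3 ends with $w\le\xi$ on $\{\underline F\le L\}$. From then on, every point with $F\le L-\xi$ has $\overline F\le L$, and so lies in $S_0$, because $\omega_0\ge2$.

In every later phase, (6) and Definition 1 now give $x^{[i]}\in S_0$ for all $x\in A$ and all $i$. Hence $A|_C\subset S_0|_C$, and every cell is served by Lemma 3. So at most one large phase has an unserved cell. By Lemma 6(ii), the other large phases have no violation. Each phase is finite, which proves (b).

(c) Here $\sum_\ell|\mathcal U_{\ell,m_0}|\epsilon_\ell^a<\infty$, since $Kq=\tilde O(2^{2\ell(\kappa+\rho)})$. For each $m_0$, add to $\mathcal E$ the targets covered by infinitely many of these families. Outside $\mathcal E$, all cells are eventually served, and Lemma 6(ii) applies.

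(d) Lowering requests so that $F$ drops by $z$ moves them by at most $z/c$ in total. This raises $G$ by at most $H_1z^a$ for a constant $H_1$. Thus $v$ is $a$-Hölder on $[\min F,\infty)$. A split target exceeds $\min F$, so $H(L)<\infty$.

Let $\ell$ be large, $m=\ell-c_a$ and $x\in A$. By the split condition, $F(x^{[i]})\le L-\epsilon_m$. Move from $x$ toward $x^{[i]}$ until first $F\le L-\epsilon_m$. Latency drops by at most $2\epsilon_m$, so the resulting point has
$$G\le v(L)+3\omega_\ell+2H_1\epsilon_m^a\le v(L)+\omega_m.$$
By Lemma 6(i), this point lies in $S_m$, and its $i$-th request is still $x^i$. Every cell is therefore served with $m(C)\ge\ell-c_a$. The sum in (5) is at most $hDK$, so Lemma 6(ii) applies for large $\ell$.

(e) Now $c_a=6$ and $h=128$. Exclude $\{H>\Lambda/2\}$ and all intervals of $\mathcal B_{\ell,1}$ with $\ell\ge7$. Their total measure is at most $(120+586D)/\Lambda\le\eta$. At the remaining targets, $m_0=1$ is admissible.

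Consider a phase with $3\omega_\ell\le\eta$. It has $\ell\ge7$ and $H\epsilon_\ell<1$, and it satisfies (5). Choose $m\le\ell$ with $\eta/2<\epsilon_m\le\eta$. Then $\omega_m\ge2$, so Lemma 6(i) puts $x^{[i]}$ in $S_m$ for every $x\in A$. All cells are served, and the phase has no violation. The remaining phases have $2^\ell=\tilde O(D/\eta^2)$, and Lemma 5 bounds their violation. □

**Remark 1.** For $a=1$, part (c) covers Matérn kernels with $\nu>1$ and all kernels in Lemma 1(i) with $\alpha<1/3$. The Hölder condition in (d) is automatic for the squared exponential kernel and for Matérn kernels with $\nu>1$, whose feature maps are Lipschitz.

## VI. Lower Bounds

In this section the kernel is Matérn-$\nu$, so $\zeta=\nu/(2\nu+1)$. All norm bounds equal $B>0$. The samples have independent Gaussian noise, with variance $\varsigma^2>0$ after averaging.

An algorithm *guarantees regret $\bar R$* if $\Pr(R_N\le\bar R_N)\ge3/4$ for every $N$, every network satisfying Assumption 2, and every feasible target.

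**Theorem 2.** *(i) Let $D\ge2\lceil\nu+1/2\rceil+2$ and $0<a'<1$. There are a network, a constant $c'>0$, and a set of split targets of Hausdorff dimension $a'$ with the following property. If an algorithm guarantees regret $o(N^{1-a'\zeta})$, then at each of these targets*
$$\Pr\big(V_N\ge c'N^{1-\zeta}\text{ for infinitely many }N\big)\ge\tfrac12.$$

*(ii) Let $\nu\le1$ and $D\ge1$. There are a network and an interval of strictly feasible targets at which every algorithm guaranteeing regret $o(N)$ has $\Pr(\sup_NV_N=\infty)\ge\frac12$.*

An algorithm with regret $\tilde O(N^{1-a\zeta})$ is subject to (i) for every $a'<a$. With this many domains, the dimension $a$ in Theorem 1(b) is therefore optimal, as is the violation exponent in Theorem 1(a).

*Proof.* Fix a smooth bump with values in $[0,1]$, peak 1, and support inside a unit interval. The squared Matérn norm is equivalent to $\int|\hat\phi(z)|^2(1+z^2)^{\nu+1/2}dz$. Rescaling the bump to width $r\le1$ thus gives norm $O(r^{-\nu})$. Hence, for a constant $c_1$, a bump of height $\epsilon$ and width
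$$r=(c_1\epsilon)^{1/\nu}\le1\tag{9}$$
has norm at most $B/2$.

**(i)** *The network.* Let $p=\lceil\nu+1/2\rceil$, $D'=2p+1$ and $\vartheta=2^{-1/a'}<1/2$. Choose smooth 1-periodic functions $\chi_f,\chi_g$ with values in $[0,1]$. Both vanish on $[0,\frac14]$ and equal 1 on $[\frac12,\frac34]$, and $\chi_f=1$ wherever $\chi_g>0$. For $i\le D'$, put
$$f^i(u)=c\sum_{j\ge0}\vartheta^{i+jD'}\chi_f(4^ju),\qquad g^i(u)=c\sum_{j\ge0}2^{-(i+jD')}\big(1-\chi_g(4^ju)\big).$$
The functions of the other domains are zero. Since $4^p2^{-D'}=\frac12$, both series converge in $C^p$. For small $c>0$, their restrictions to $[0,1]$ have norm at most $B$.

For a binary sequence $z$, let
$$\mathsf F(z)=c\sum_{m\ge1}z_m\vartheta^m,\qquad\mathsf G(z)=c\sum_{m\ge1}(1-z_m)2^{-m}.$$
The requests $x^i=\sum_j2z_{i+jD'}4^{-j-1}$ have latency $\mathsf F(z)$ and cost $\mathsf G(z)$. Conversely, for any $x$, the digits $z'_{i+jD'}=\mathbf 1\{\chi_g(4^jx^i)>0\}$ satisfy
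$$F(x)\ge\mathsf F(z'),\qquad G(x)\ge\mathsf G(z').$$

*The targets.* Take $L=\mathsf F(z)$, where $z_1=z_2=z_3=1$ and $z$ has infinitely many zeros. Up to a countable set, these targets form a self-similar Cantor set of dimension $\log2/\log(1/\vartheta)=a'$.

An optimum has cost at most $c/8$, which forces $z'_1=z'_2=1$. Domains 1 and 2 are then above their minimum latency 0, so $L$ is split.

There is a constant $C$ such that every $x$ satisfies
$$\mathsf G(z)-G(x)\le C\big((F(x)-L)^+\big)^{a'}.\tag{10}$$
Indeed, the left side is nonpositive unless the first difference between $z'$ and $z$ occurs at an index $m$ with $z'_m=1$. In that case it is at most $2c\,2^{-m}=2c\,\vartheta^{ma'}$, while $F(x)-L\ge c\,\vartheta^m(1-2\vartheta)/(1-\vartheta)$.

*The alternatives.* Take a large $m$ with $z_m=0$, and let $\epsilon=c\vartheta^m$. With $r$ as in (9), place $J=\lfloor1/r\rfloor$ disjoint bumps of height $\epsilon$ in domain $D$. Let
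$$N=\lfloor J\varsigma^2/(4\epsilon^2)\rfloor=\Theta(\epsilon^{-1/\zeta}).$$
In the original network, some bump is visited at most $N/J$ times in expectation during the first $N$ rounds. Subtract that bump from $f^D$. The Kullback–Leibler divergence from the original law to the modified law is at most $N\epsilon^2/(2J\varsigma^2)\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

In the modified network, the bump pays for changing $z_m$ to 1, so the optimal cost is at most $\mathsf G(z)-c2^{-m}$. Also $2^{-m}=\Theta(N^{-a'\zeta})$, so $\bar R_N/N=o(2^{-m})$. For large $m$, the event
$$\frac1N\sum_{t\le N}G(x_t)\le\mathsf G(z)-c2^{-m-1}$$
therefore has probability at least $3/4$ in the modified network, and at least $1/2$ in the original one.

On this event, (10) and Jensen's inequality give $c2^{-m-1}\le C(V_N/N)^{a'}$ in the original network. That is, $V_N\ge c'N^{1-\zeta}$. There are infinitely many such $m$, and the reverse Fatou lemma proves (i).

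**(ii)** Let $f^1(u)=su$ and $g^1(u)=s(1-u)$, with all other functions zero. Choose $s>0$ so that both norms are at most $B/2$ and $2c_1s\le1$. Let $L=su_0$ with $u_0\in[\frac14,\frac12]$.

Fix $z\in(0,\frac14]$ and let $\epsilon=2sz$. Since $\nu\le1$, the width (9) satisfies $r\le z$. The interval $[u_0+z,u_0+2z]$ thus holds $J\ge z/(2r)$ disjoint bumps. Subtracting any one of them from $f^1$ makes its peak feasible.

Let $y=\varsigma^2/(32sr)$, and let $E$ be the event $\sum_{t\le N}(sx_t^1-L)^+\le y$. In each modified network, $E$ implies $R_N\ge Nsz-y$. For large $N$, it therefore has probability at most $1/4$ there.

Stop the interaction just before playing a decision that would take this sum above $y$. The stopped record determines $E$ and contains at most $y/(sz)$ visits to the bumps. For some bump, the divergence between the stopped laws is at most
$$\frac y{szJ}\cdot\frac{(2sz)^2}{2\varsigma^2}\le\frac18.$$
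Hence $\Pr(V_N>y)\ge1/2$ in the original network. Letting $z\to0$ sends $y\to\infty$, which proves (ii). □

## VII. Related Work and Discussion

### A. Previous work details

The closest result is Theorem 1 of [1], which adapts the optimistic method of Xu et al. [2] to domain-level feedback. Guo et al. [3] also bound hard violation in kernel bandits, and Pandit et al. [15] do so with regression oracles. Their violation bounds grow polynomially. Zhou and Ji [4] allow violations to cancel across rounds, and Kobayashi et al. [16] study slice decomposition under cumulative resource budgets.

Safe BO [12]–[14] avoids violations from the first round, but starts from decisions known to be safe. The monotone setting of Losalka and Scarlett [14] is the closest to Theorem 1(d). Our algorithm accepts finitely many violations and competes with the global optimum without such knowledge.

Theorem 1(a) rests on known techniques: separate models on cells [11], fixed-design confidence bounds [10], and enlarged regularization [8]. For $a=1$ and Matérn or squared exponential kernels, its regret matches the unconstrained lower bounds [5], [6] up to logarithms. Our contribution is parts (b)–(e) together with Theorem 2.

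Lemma 3 combines the optimal-design argument of Kiefer and Wolfowitz [17] with counting in the style of the eluder dimension [18]. Excluding a small set of ill-conditioned instances is in the spirit of smoothed analysis [19]. The hidden bumps in Theorem 2 follow [5], and the digit construction is related to Whitney's functions with large sets of critical values [20].

### B. Limitations and future work

- In parts (b)–(d), the last violation may come very late, at a time that depends on the network and the target. Part (e) gives an explicit bound on the total violation, at the price of the factor $\Lambda^2$ in regret.
- For general kernels our regret can exceed $\sqrt{N\gamma_N}$. Optimality of the dimension is proved only for Matérn kernels with sufficiently many domains.
- The guarantees are statistical. We do not bound the time needed to find covering lists.

## VIII. Conclusion

Domain-level feedback lets some domains protect the tests run in another. At split targets, this ends SLA violations after finitely many rounds, outside an $a$-null set. For Matérn kernels with Gaussian noise and enough domains, the regret exponent $1-a\nu/(2\nu+1)$ is the exact price of confining the exceptional targets to dimension $a$.
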